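# A permutation central limit theorem for Beta matrices and a model-free calibration of the high-dimensional LRT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard limit theorems for the likelihood ratio test (LRT) of the equality of two high-dimensional covariance matrices require the observations to be linear images of vectors with independent coordinates. We regard the $N$ observations as fixed vectors in $\mathbb R^p$, with $p<N$ proportional to $N$, and randomize only their division into two samples. We assume that the diagonal of a weighted hat matrix stays on one side of each sampling fraction, that its off-diagonal entries are $O(N^{-1/4-\delta})$, and that no observation dominates the linear part of the statistic. Under these conditions we find the permutation distribution of the modified LRT, with explicit centering and scale. The dimension may exceed both sample sizes. The limit is a normal variable plus a Gaussian quadratic form, and we determine exactly when it is normal. When the leverages are equal up to $O(N^{-1/4-\delta})$, we treat every analytic linear spectral statistic of the Beta matrix and show that there are no outlying eigenvalues. The resulting calibration applies to the null hypothesis that the two samples have the same distribution.

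## 1 Introduction

Let $z_1,\dots,z_N$ span $\mathbb R^p$, and suppose that they form two samples with index sets $J_1,J_2$ of sizes $N_1,N_2$. Write $c_l=N_l/N$ and $y=p/N$. The invariant tests of equal covariance matrices are functions of the eigenvalues $\lambda_j$ of the Beta matrix
$$\mathbf B_N=\Big(\sum_{i\in J_1}z_iz_i'\Big)\Big(\sum_{i=1}^Nz_iz_i'\Big)^{-1}.$$
The $z_i$ may first be centered at a known mean or at the pooled mean. Put
$$L_1=\sum_{\lambda_j\in(0,1)}\log\lambda_j,\qquad L_2=\sum_{\lambda_j\in(0,1)}\log(1-\lambda_j).$$
Zhang, Hu and Bai (2017) introduced the modified LRT $c_1L_1+c_2L_2$ and its lite version $L_1$, which make sense even if $p$ exceeds both sample sizes. They proved asymptotic normality when each observation is a linear transform of independent variables with four moments. That model excludes most elliptical distributions and mixtures. We ask what the null distribution is when it is dropped.

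Three lines of earlier work are relevant.

(i) Central limit theorems (CLTs) for the LRT and for Fisher and Beta matrices are due to Bai et al. (2009), Zheng (2012), Jiang and Yang (2013) and Bai et al. (2015), for normal or independent components. For a single sample covariance matrix, dependent coordinates have been treated within particular models; see Hu et al. (2019) and Yin and Zhou (2026).

(ii) Permutation CLTs in the tradition of Hoeffding (1951) condition on the data and need no model. They concern linear or low-degree statistics. The nonlinear part of the LRT has non-negligible components of every degree.

(iii) The nonzero $\lambda_j$ are eigenvalues of a principal submatrix of the hat matrix. For random principal submatrices, Chatterjee and Ledoux (2009) proved concentration of the spectral distribution, and Tropp (2008) gave norm bounds with unspecified constants. Haikin, Zamir and Gavish (2017) observed that random subsets of many deterministic frames have spectra like those of Gaussian Beta matrices. Limiting spectral distributions of this kind were proved by Farrell (2011), Magsino, Mixon and Parshall (2021) and Kunisky (2023). A test, however, needs the centering of a sum of $p$ terms to within $o(1)$.

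We obtain this precision for deterministic data. Unless stated otherwise, the $z_i$ are fixed and $J_1$ is a uniformly random subset of size $N_1$. For exchangeable observations this is the conditional null distribution.

Section 2 states the results, Section 3 gives an example, and Section 4 discusses their limits. The proofs are in the appendix.

## 2 Main results

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\circ$ for the entrywise product. Let $e=N^{-1/2}(1,\dots,1)'$ and $\Pi=I-ee'$. The relation $X_N\simeq Y_N$ means that the Lévy distance between the two laws tends to zero. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-k})$ for every $k$.

For a vector $b$, a symmetric matrix $Q$ and $\nu\ge0$, define
$$\mathcal W(b,Q,\nu)=b'\Pi g-\tfrac12\big(g'\Pi Q\Pi g-\operatorname{tr}\Pi Q\Pi\big)+\nu g_0,$$
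where $g\sim N(0,I_N)$ and $g_0\sim N(0,1)$ are independent. Its variance is
$$\sigma^2=|\Pi b|^2+\tfrac12\|\Pi Q\Pi\|_F^2+\nu^2. \tag{2.1}$$

For positive weights $a=(a_i)$, the weighted hat matrix is the projection
$$H_{ij}(a)=\sqrt{a_ia_j}\,z_i'\Big(\sum_ka_kz_kz_k'\Big)^{-1}z_j .$$
Let $P=H(1,\dots,1)$. Fix $\delta\in(0,1/4)$ and put $\varepsilon=N^{-1/4-\delta}$.

- **(Dimensions Assumption)** $y,c_1\in[\delta,1-\delta]$.
- **(Leverage Assumption for $l$)** For some $a\in[\delta,1]^N$, either $H_{ii}(a)\le c_l-\delta$ for all $i$, or $H_{ii}(a)\ge c_l+\delta$ for all $i$.

The first alternative forces $p<N_l$ and the second forces $p>N_l$. Accordingly, set
$$(P_l,\gamma,J)=\begin{cases}(P,\ c_l,\ J_l),&p<N_l,\\ (I-P,\ 1-c_l,\ J_{3-l}),&p>N_l.\end{cases}$$
Let $\epsilon_l=1$ if $J=J_1$ and $\epsilon_l=-1$ otherwise. Write $P_l=UU'$ with $U'U=I$, and let $u_i'$ be the rows of $U$. Define $\Omega=\operatorname{diag}(\omega_i)$ by
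$$u_i'(U'\Omega U)^{-1}u_i=\frac{\gamma}{\omega_i}-\frac{1-\gamma}{1-\omega_i},\qquad 0<\omega_i\le\gamma. \tag{2.2}$$
Section A.4 shows that, under the two assumptions, (2.2) has a unique solution, which a contractive iteration computes. Let $H^{(l)}=\Omega^{1/2}U(U'\Omega U)^{-1}U'\Omega^{1/2}$. This equals $H(\omega)$ if $p<N_l$, and $I-H(1/\omega)$ if $p>N_l$.

- **(Incoherence Assumption for $l$)** $\max_{i\ne j}|H^{(l)}_{ij}|\le\varepsilon$.

Let $A_l$ have zero diagonal, and define
$$(A_l)_{ij}=\epsilon_l\sqrt{\frac{(1-\omega_i)(1-\omega_j)}{c_1c_2}}\,H^{(l)}_{ij}\quad(i\ne j),\qquad (b_l)_i=\epsilon_l\sqrt{c_1c_2}\,\log\frac{1-\omega_i}{\omega_i}.$$
Put $S_l=A_l\circ A_l$, $Q_l=S_l(I-S_l)^{-1}$ and
$$\begin{aligned}\mu_l={}&\log\det(U'\Omega U)+\sum_i\Big[\gamma\log\frac\gamma{\omega_i}+(1-\gamma)\log\frac{1-\gamma}{1-\omega_i}\Big]\\&+\tfrac12\big[e'Q_le+\log\det(I-S_l)-\operatorname{tr}Q_l+\operatorname{tr}S_l^2\big].\end{aligned}$$

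**Theorem 2.1.** *Let $T=\alpha_1L_1+\alpha_2L_2$, where $\alpha_l\in\{0\}\cup[\delta,1]$ are not both zero. Suppose that the three assumptions hold for each $l$ with $\alpha_l>0$. Summing over these $l$, put*
$$\mu=\sum\alpha_l\mu_l,\quad b=\sum\alpha_lb_l,\quad Q=\sum\alpha_lQ_l,\quad \nu^2=\sum_{l,l'}\alpha_l\alpha_{l'}\sum_{k\ge3}\frac2k\operatorname{tr}(A_l\circ A_{l'})^k .$$
*Then $\sigma$ in (2.1) is bounded away from zero. If $\max_i|(\Pi b)_i|/\sigma\to0$, then*
$$\frac{T-\mu}{\sigma}\simeq\frac{\mathcal W(b,Q,\nu)}{\sigma},$$
*and $(T-\mu)/\sigma\stackrel D\to N(0,1)$ if and only if $\|\Pi Q\Pi\|/\sigma\to0$. Both conditions hold whenever $\sigma\to\infty$.*

**Corollary 2.2.** *Let $z_1,\dots,z_N$ be exchangeable random vectors, and let $J_1$ be fixed. Suppose that the three assumptions hold with probability tending to one, and that $(\max_i|(\Pi b)_i|+\|\Pi Q\Pi\|)/\sigma\to0$ in probability. Then $(T-\mu)/\sigma\stackrel D\to N(0,1)$.*

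**Remark 2.3.** Suppose that $p+1<\min(N_1,N_2)$, and let $W_l$ be the scatter matrix of sample $l$ about its own mean. Compute $L_l$ and $P$ from the vectors $(z_i',1)'$. Schur complements give
$$\log\det\big(W_l(W_1+W_2)^{-1}\big)=L_l-\log c_l-\log(1-\eta'P\eta/N),$$
where $\eta_i=(1_{i\in J_1}-c_1)/\sqrt{c_1c_2}$. Since $\eta'P\eta/N=y+o_P(1)$, Theorem 2.1 also covers Bartlett's statistic.

When the leverages $P_{ii}$ are nearly equal, no weights are needed and all analytic test functions can be treated. Put
$$A_0=\frac{P-yI}{\sqrt{y(1-y)}},\qquad S=A_0\circ A_0,\qquad d=((A_0)_{ii})_{i\le N},$$
$$m=c_1(1-y)+c_2y,\qquad v=\sqrt{c_1c_2y(1-y)},\qquad \lambda_\pm=m\pm2v .$$
Call an eigenvalue of $\mathbf B_N$ *nontrivial* if it remains after deleting the $(p-N_1)_+$ zeros and $(p-N_2)_+$ ones forced by rank. Expand $f(m+2v\cos\phi)=f_0+2\sum_{k\ge1}f_k\cos k\phi$, and let
$$G_N(f)=\sum_{\lambda_j\text{ nontrivial}}f(\lambda_j)-N\int_{\lambda_-}^{\lambda_+}f(x)\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi x(1-x)}\,dx .$$

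**Theorem 2.4.** *Let $y$ and $c_1$ converge to limits in $(0,1)$.*

*(a) Suppose that $\max_{i,j}|(P-yI)_{ij}|\le N^{-a}$ for some $a>0$. Then for every $\kappa>0$, all nontrivial eigenvalues lie in $[\lambda_--\kappa,\lambda_++\kappa]$ w.o.p.*

*(b) Suppose that $\max_{i,j}|(P-yI)_{ij}|\le\varepsilon$. Let $f$ be real analytic near the limit of $[\lambda_-,\lambda_+]$, and put $s=1+|d|+\|S\|_F$. Then*
$$\frac{G_N(f)-\mu_f}{s}\simeq\frac{\mathcal W(b_f,Q_f,\nu_f)}{s},$$
*where*
$$b_f=\sum_{j\ge0}(2j+1)f_{2j+1}S^jd,\qquad Q_f=-\sum_{j\ge1}2jf_{2j}S^j,\qquad \nu_f^2=2\sum_{k\ge3}kf_k^2\operatorname{tr}S^k,$$
$$\mu_f=\sum_{j\ge1}jf_{2j}\,(d'S^{j-1}d-1)+f_4\operatorname{tr}S^2+\sum_{j\ge3}(j+1)f_{2j}\operatorname{tr}S^j .$$

**Corollary 2.5.** *In Theorem 2.4(b), suppose that $\|\Pi S\Pi\|\to0$, and that $a_1=|d|^2$ and $a_2=\operatorname{tr}S^2-1$ are bounded. Then*
$$G_N(f)\simeq N\Big((a_1-1)f_2+(a_2-1)f_4+\sum_{j\ge3}f_{2j},\ \ a_1f_1^2+2a_2f_2^2+2\sum_{k\ge3}kf_k^2\Big).$$

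**Remark 2.6.** Substituting $f=\log$, $a_1=2+(1-y)\Delta$ and $a_2=2$ reproduces the mean and variance formulas of Zhang, Hu and Bai (2017) for the lite LRT with common excess kurtosis $\Delta$. Their kurtosis correction thus corresponds to the dispersion $a_1$ of the leverages. In general $a_2$ is a second parameter. The formulas have the form of the CLT of Bai and Yao (2005) for a Wigner matrix with diagonal variance $a_1$ and off-diagonal fourth moment $a_2+1$.

The last theorem verifies the conditions on the hat matrix for random observations whose coordinates may be dependent.

**Theorem 2.7.** *Assume the Dimensions Assumption. Let $z_i=\Sigma^{1/2}x_i$, where $\Sigma$ is nonsingular, the $x_i$ are independent, and $\sup_{|u|=1}E|u'x_i|^q\le C$ for some $q>8$. Take $\delta<1/4-2/q$. Suppose that, with probability tending to one, $\sum_{k\ne i}x_kx_k'\succeq\delta NI$ for all $i$.*

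*(a) If the Leverage Assumption for $l$ holds with probability tending to one, so does the Incoherence Assumption for $l$.*

*(b) If $E|x_i'Mx_i-\operatorname{tr}M|^{q/2}\le N^{q/4+o(1)}$ uniformly over $i$ and $\|M\|\le1$, then $\max_{i,j}|(P-yI)_{ij}|\le\varepsilon$ with probability tending to one.*

**Remark 2.8.** The Leverage Assumption permits unequal leverages. If vectors as in (b) are multiplied by independent radial factors $R_i$ bounded above and below, it holds with $a_i\propto R_i^{-2}$ as long as $y$ stays away from $c_l$. Under the eigenvalue bound of Theorem 2.7, it also holds with no further structure if $\max_i|x_i|^2\le Cp$ and $p/N$ is a sufficiently small constant. In both cases $\delta$ may have to be decreased.

## 3 An example

Let $C_n$ be a symmetric conference matrix. It has zero diagonal, entries $\pm1$ elsewhere, and $C_n^2=(n-1)I$. Then $P_0=\frac12(I+C_n/\sqrt{n-1})$ is a hat matrix with $y=1/2$. Let $c_1$ tend to a limit in $(0,1/2)$, and put $\rho=\sqrt{c_1/c_2}$. For the modified LRT, $f(x)=c_1\log x+c_2\log(1-x)$, and
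$$f_k=-\rho^k\big(c_2+(-1)^kc_1\big)/k .$$

If $P=P_0$, Corollary 2.5 applies with $a_1=0$ and $a_2\to0$. The statistic is asymptotically normal, but the terms $k=1,2$ of the normal-theory variance $2\sum kf_k^2$ are absent.

If $P=P_0\oplus P_0$, then $S$ has two eigenvalues equal to one, and its other eigenvalues equal $-1/(n-1)$. Theorem 2.4 gives
$$G_N(f)-\mu_f\simeq-\frac{\rho^2}{2(1-\rho^2)}(\chi_1^2-1)+N\Big(0,\ 4\sum_{k\ge3}kf_k^2\Big),$$
with independent summands. The two data sets have equal leverages, the same limiting spectrum, and off-diagonal hat entries $O(N^{-1/2})$. For the second, no correction of the mean and variance makes the LRT asymptotically normal.

## 4 Conclusion and discussion

Under the stated conditions, the null distribution of the high-dimensional LRT can be computed from the hat matrix. Independence of the coordinates is not needed. Asymptotic normality is governed by the spectrum of an entrywise square of that matrix.

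Exchangeability is a stronger null hypothesis than equality of covariance matrices, so the results do not cover samples that differ in other respects. We have not treated power, the boundary $p/N_l\to1$ for the LRT, or separate centering of the samples when $p$ exceeds a sample size. We do not claim that the exponent $1/4$ is optimal.

## Appendix

We reduce every statistic to $\log\det(I+YA)$, where $A$ is deterministic and $Y$ is the diagonal matrix of standardized labels. The choice of weights in (2.2) is the coherent potential approximation of Soven (1967), used here as an exact change of variables. We first take the labels to be independent, and fix the sample sizes at the end of Section A.3.

### A.1 Preliminaries

Let $\xi_i$ be independent Bernoulli($c_1$) variables, $\eta_i=(\xi_i-c_1)/\sqrt{c_1c_2}$ and $Y=\operatorname{diag}(\eta_i)$. Then $\eta_i^2=1+\kappa\eta_i$ for a bounded constant $\kappa$.

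Switching the $i$th label changes $\eta_i$ by a bounded amount $\delta_i$ and changes a function $f$ to $f^i$. Put $D_if=(f^i-f)/\delta_i$, which does not depend on $\eta_i$. We write $Df$ for the gradient and $D^2f$ for the Hessian. The operator $\mathcal N=\sum\eta_iD_i$ multiplies a multilinear monomial of degree $k$ by $k$.

Let $\tilde\eta$ be obtained by keeping each $\eta_i$ with probability $\rho$ and resampling it otherwise. Expansion in monomials gives
$$E\eta_if=ED_if,\qquad \operatorname{Var}f\le E|Df|^2,\qquad \frac d{d\rho}Ef(\eta)g(\tilde\eta)=\sum_iED_if(\eta)D_ig(\tilde\eta). \tag{A.1}$$

Write $X\prec a$, or $X=O_\prec(a)$, if $|X|\le N^{t}a$ w.o.p. for every $t>0$. All variables below are bounded by a power of $N$. Such bounds are therefore equivalent to bounds on all moments, and they pass through expectations.

We use the matrix Efron–Stein inequality of Paulin, Mackey and Tropp (2016). Let $X$ be a bounded centered Hermitian matrix depending on independent variables. Let $X^{(j)}$ result from resampling the $j$th variable, and let $V=\frac12\sum_jE^{(j)}(X-X^{(j)})^2$, where $E^{(j)}$ averages over the new value. Then, for integers $q\ge1$,
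$$E\operatorname{tr}X^{2q}\le(4q-2)^qE\operatorname{tr}V^q .$$
In dimension at most $2N$, it follows that
$$\|V\|\prec a^2\ \Longrightarrow\ \|X\|\prec a. \tag{A.2}$$
Non-Hermitian matrices are handled by dilation.

The next lemma is a variant of the moment argument of Chatterjee (2007).

**Lemma A.1.** *Let $Z=\sum_i\eta_if_i$, where the $f_i$ are complex functions of $\eta$, and let*
$$\Theta=\sum_i|D_if_i|+(|f|\,|DZ|)^{1/2}+\max_i|D_iZ| .$$
*Then $\|Z\|_{L^q}\le Cq\|\Theta\|_{L^q}$ for $q\ge2$.*

*Proof.* Put $\psi=\bar Z|Z|^{q-2}$. By (A.1), $E|Z|^q=\sum_iE[(D_if_i)\psi+f_i^{\,i}D_i\psi]$. Moreover, $|D_i\psi|\le q|D_iZ|(|Z|+C\Theta)^{q-2}$ and $\sum_i|f_i^{\,i}||D_iZ|\le C\Theta^2$. With $M=\|Z\|_{L^q}$ and $t=\|\Theta\|_{L^q}$, Hölder's inequality gives
$$M^q\le tM^{q-1}+Cqt^2(M+Ct)^{q-2}.$$
This is impossible if $M/(qt)$ exceeds a sufficiently large constant. ∎

### A.2 A bound for the spectral radius

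**Lemma A.2.** *Let $\varepsilon_0=N^{-a}$ with $0<a\le1/2$, and fix $0<\theta<\theta'$. Let $A$ be complex symmetric, and suppose that*
$$\|A\|\le C,\qquad |A_{ij}|\le C\varepsilon_0,\qquad \sum_j|A_{ij}|^2w_j\le\theta^2w_i \tag{A.3}$$
*for some $w_i\in[1/C,C]$. Put $X_k=A(YA)^k$. Then w.o.p. the spectral radius of $YA$ is at most $\theta'$, and*
$$\max_{i,j}|X_k(i,j)|\le N^{o(1)}\varepsilon_0\theta'^k\quad\text{for all }k\ge0.$$

*Proof.* Rescale so that $\theta=1$, and fix $K$. We show that w.o.p., for all $k\le K\log N$, the rows of $X_k$ have norm at most a constant $C_0$ and its entries are at most $N^{o(1)}\varepsilon_0$.

This suffices. It gives $\|(YA)^k\|\le C\sqrt N$ in that range. For $1<\theta''<\theta'$ and $K$ large, submultiplicativity then gives $\|(YA)^k\|\le C\sqrt N\theta''^k$ for all $k$. For $k\ge K\log N$ this is at most $\varepsilon_0\theta'^k$.

*Probabilities.* Say that an event has level $L$ if its probability is at least $1-e^{-L}$. Suppose that $\Theta\le t$ on such an event, where $t\ge1/N$ and $L\ge\log^5N$. Lemma A.1 with $q=L/\log^2N$ gives $|Z|\le Lt$ on a subevent of level $L/\log^3N$, simultaneously for polynomially many $Z$.

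Put $\ell=\log\log N$. We use this step at most $\ell^4$ times, starting from $L=\exp(\ell^6)$. Thus every factor $L$ is at most $\exp(\ell^6)$, and the final event holds w.o.p.

Suppose that the row bound $C_0$ is known for $k\le k_0$. We extend it to $k_1=k_0+\lceil\ell^{-2}\log N\rceil$, so that $O(\ell^2)$ rounds suffice. Let
$$n^k_{ab}=\sum_{j\le k}|X_j(a,b)|,\qquad n=n^{k_1}.$$
These matrices are symmetric. Since $X_{j+1}=X_jYA$, the rows of $n$ have norm at most $\Lambda=\exp(C\ell^{-2}\log N)$. Expanding the effect of a switch gives
$$D_iX_j(a,b)=\sum_{r\ge1}\delta_i^{r-1}\sum_{j_0+\dots+j_r=j-r}X_{j_0}(a,i)\prod_{u=1}^{r-1}X_{j_u}(i,i)\;X_{j_r}(i,b). \tag{A.4}$$

*Entries.* Suppose that all entries of $n^k$ are at most $x$, where $\varepsilon_0\le x=o(1)$. By (A.4),
$$|D_iX_j(a,b)|\le2n^k_{ai}n^k_{ib}\qquad(j\le k). \tag{A.5}$$
If $1\le j\le\min(2k+1,k_1)$, at most one index in each term of (A.4) exceeds $k$. Hence
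$$|D_iX_j(a,b)|\le C\Lambda\,(n^k_{ai}n_{ib}+n_{ai}n^k_{ib}),\qquad |DX_j(a,b)|\le Cx\Lambda^2 .$$
Split $X_j=X_{j'}YX_{j''}$ with $j',j''\le k$. Then $X_j(a,b)=\sum_i\eta_if_i$ with $f_i=X_{j'}(a,i)X_{j''}(i,b)$. We have $|f|\le x\Lambda$, and (A.5) gives $\sum_i|D_if_i|\le Cx\Lambda^2$. So $\Theta\le Cx\Lambda^2$, and the bound $x$ extends to length $\min(2k+1,k_1)$ at the cost of a factor $L\Lambda^3$.

Starting from $k=0$, at most $2\ell$ such steps show that all entries of $n$ are at most
$$x:=C\varepsilon_0(e^{\ell^6}\Lambda^3)^{2\ell}=N^{o(1)}\varepsilon_0 .$$
In particular, (A.5) now holds with $k=k_1$.

*Rows.* Let $\Gamma=A\operatorname{diag}(w)A^*$, and let $\Gamma^\circ$ be its off-diagonal part. Both have bounded norm, and $\Gamma_{ii}\le w_i$.

First consider $Z_{ak}=\sum_i\eta_if_i$ with $f_i=\Gamma^\circ_{ai}\overline{X_k(i,a)}$. By (A.5),
$$|f|\le Cx,\qquad \sum_i|D_if_i|\le Cx\Lambda,\qquad |D_iZ_{ak}|\le C\Lambda n_{ia}.$$
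Therefore $Z_*:=\max_{a,\,k\le k_1}|Z_{ak}|\le N^{o(1)}\sqrt{\varepsilon_0}$.

Next let $u'$ be row $a$ of $X_{k-1}$. Then
$$\sum_bw_b|X_k(a,b)|^2=u'Y\Gamma Y\bar u=\sum_i\Gamma_{ii}|u_i|^2+Z,$$
where $Z=\sum_i\eta_if_i$, $f_i=u_ig_i$ and $g=\Gamma^\circ Y\bar u+\kappa\operatorname{diag}(\Gamma_{ii})\bar u$. Here $|f|\le Cx\Lambda$. Since $|D_iu|\le2\Lambda n_{ai}$, we also have $|D_iZ|\le C\Lambda^2n_{ai}$.

By (A.4), $D_iu$ is a combination of the $i$th rows of the $X_j$, with coefficients of total modulus at most $2n_{ai}$. As $\Gamma^\circ_{ii}=0$, this gives $|D_ig_i|\le Cn_{ai}(Z_*+x)$, and so $\sum_i|D_if_i|\le C\Lambda^2(Z_*+x)$. Consequently $|Z|\le N^{o(1)}\sqrt{\varepsilon_0}$, and
$$\sum_bw_b|X_k(a,b)|^2\le\sum_bw_b|X_{k-1}(a,b)|^2+N^{o(1)}\sqrt{\varepsilon_0}.$$
Summing over $k\le k_1$ bounds the left side by $w_a+1$. This restores a constant $C_0$ that does not depend on the round. ∎

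### A.3 A limit theorem for the logarithmic determinant

Call $A$ *admissible* if (A.3) holds with $\varepsilon_0=\varepsilon$ and a fixed $\theta<1$, and if w.o.p.
$$\sup_{0\le t\le1}\|(I+tYA)^{-1}\|\le C. \tag{A.6}$$
Define
$$F_A=\log\det(I+YA)=\sum_{k\ge1}\frac{(-1)^{k-1}}k\operatorname{tr}(YA)^k,\qquad R=A(I+YA)^{-1}.$$
Set both equal to zero outside the events of (A.6) and Lemma A.2, taking $\theta'<1$. Then $R$ is symmetric, $\|R\|\le C$ and $\max|R_{ij}|\prec\varepsilon$.

Let $d_A$ be the diagonal of $A$, and put $S_A=A\circ A$, $Q_A=S_A(I-S_A)^{-1}$, $b_A=(I-S_A)^{-1}d_A$ and
$$m_A=\tfrac12e'Q_Ae-\tfrac12d_A'b_A-\tfrac14\operatorname{tr}S_A^2-\sum_{k\ge3}\frac{k+1}{2k}\operatorname{tr}S_A^k .$$
For admissible $A,\tilde A$ we have $\|A\circ\tilde A\|\le\theta^2$, by Schur's test and $2|A_{ij}\tilde A_{ij}|\le|A_{ij}|^2+|\tilde A_{ij}|^2$.

**Proposition A.3.** *Let $\pi$ be a complex measure of bounded total variation on a uniformly admissible family of scalar multiples of at most two matrices. Let $b_0\in\mathbb R^N$ have bounded entries, and suppose that $\Psi=b_0'\eta+\int F_A\,d\pi$ is real. Suppose also that*
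$$\mu=\int m_A\,d\pi,\quad b=b_0+\int b_A\,d\pi,\quad Q=\int Q_A\,d\pi,\quad \nu^2=\iint\sum_{k\ge3}\frac2k\operatorname{tr}(A\circ\tilde A)^k\,d\pi\,d\pi$$
*are real, with $\nu^2\ge0$. Put $s=1+\sup_A(|d_A|+\|S_A\|_F)$ and $s_*=s+|\Pi b|$. If $\max_i|(\Pi b)_i|=o(s_*)$, then conditionally on $\sum\xi_i=N_1$,*
$$(\Psi-\mu)/s_*\simeq\mathcal W(b,Q,\nu)/s_* .$$

Put $\zeta=\sqrt N\varepsilon^2=N^{-2\delta}$, so that $\varepsilon s\le C\zeta$. The following identities hold w.o.p., because all configurations within two switches of $\eta$ are good w.o.p. The rank-one formulas give
$$D_iR=-\frac{R_{\cdot i}R_{i\cdot}}{1+\delta_iR_{ii}},\qquad D_iF_A=\frac{\log(1+\delta_iR_{ii})}{\delta_i},$$
$$D_iD_jF_A=\frac1{\delta_i\delta_j}\log\Big(1-\frac{\delta_i\delta_jR_{ij}^2}{(1+\delta_iR_{ii})(1+\delta_jR_{jj})}\Big)\qquad(i\ne j).$$
The logarithms are principal, by continuity along $tA$, $0\le t\le1$. Let $r=(R_{ii})$ and $\mathcal T_{ijk}=R_{ij}R_{jk}R_{ki}$. The bounds on the entries and rows of $R$ give
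$$|DF_A-r|+\|D^2F_A+R\circ R\|_F+\|D(R\circ R)+2\mathcal T\|_F\prec\zeta. \tag{A.7}$$

*Proof of the resolvent part.* Let $\tilde R$ be formed from $\tilde A$ and $\tilde\eta$. Put $K=R\circ\tilde R$, $\bar K(\rho)=EK$ and $S=A\circ\tilde A$. Then $\|K\|\le C$ by Schur's product inequality, and $\|K\|_F\prec\varepsilon\sqrt N$.

Resampling $(\eta_j,\tilde\eta_j)$ changes $K$ by two terms of the form $\Delta=\operatorname{diag}(u)M\operatorname{diag}(u)$, where $\|M\|\le C$ and $u$ is column $j$ of $R$ or $\tilde R$. Both $\Delta\Delta^*$ and $\Delta^*\Delta$ are at most $C\max_i|u_i|^2\operatorname{diag}(|u_i|^2)$. Summing over $j$ and using (A.2), we obtain
$$\|K-\bar K\|\prec\varepsilon,\qquad\text{and likewise}\qquad\|A\circ R-A\circ ER\|\prec\varepsilon. \tag{A.8}$$

Since $R=A-AYR$, (A.1) gives, up to a negligible error,
$$ER=A+A\,E[\operatorname{diag}(\hat r)R],\qquad \hat r_i=R_{ii}/(1+\delta_iR_{ii}).$$
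Thus $\|ER-A\|\prec\varepsilon$, and so $\|A\circ R-S_A\|\prec\varepsilon$. The diagonal of the identity reads $Er=d_A+E[(A\circ R)\hat r]=d_A+S_AEr+O_\prec(\zeta)$, with the error in Euclidean norm. Hence
$$|EDF_A-b_A|\prec\zeta. \tag{A.9}$$

Next, with errors in Frobenius norm, (A.1) and (A.8) give
$$\bar K(0)=ER\circ E\tilde R=S+O_\prec(\zeta),\qquad \frac{d\bar K}{d\rho}=EK^2+O_\prec(\zeta)=\bar K^2+O_\prec(\zeta).$$
The matrix $S(I-\rho S)^{-1}$ solves this equation without the error terms. Both matrices have bounded operator norm, so Gronwall's inequality yields
$$\|\bar K(\rho)-S(I-\rho S)^{-1}\|_F\prec\zeta,\qquad\text{and hence}\qquad \|ED^2F_A+Q_A\|_F\prec\zeta. \tag{A.10}$$

*Proof of the variance part.* Let $\psi(\rho)=E\sum_{i,j}R_{ij}^2\tilde R_{ij}^2$. By (A.10), $\psi(0)=\operatorname{tr}Q_AQ_{\tilde A}+O_\prec(\zeta s)$. By (A.1), (A.7), (A.8) and (A.10),
$$\frac{d\psi}{d\rho}=4E\operatorname{tr}K^3+O_\prec\big(\zeta\,E(1+\|\mathcal T\|_F+\|\tilde{\mathcal T}\|_F)\big),$$
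$$E\operatorname{tr}K^3=\operatorname{tr}[S(I-\rho S)^{-1}]^3+O_\prec\big(\zeta s+\varepsilon E\|K\|_F^2\big).$$

First let $\tilde A$ be the complex conjugate of $A$. Then $\psi(1)=E\|R\circ R\|_F^2$ dominates $E\|K\|_F^2$, and $E\|\mathcal T\|_F^2$ equals $E\operatorname{tr}K^3$ at $\rho=1$. The two displays give $\psi(1)\le Cs^2+o(\psi(1))$. Therefore
$$E\|R\circ R\|_F^2+E\|\mathcal T\|_F^2\le Cs^2. \tag{A.11}$$

For general $\tilde A$, all the errors above are now $O_\prec(\zeta s)$. Write $\varphi(\rho)=EF_A(\eta)F_{\tilde A}(\tilde\eta)=\sum_k\varphi_k\rho^k$, so that $\varphi_k$ is the expected product of the components of degree $k$. By (A.1) and (A.7), $\varphi''=\psi+O_\prec(\zeta s)$. That is,
$$\varphi''(\rho)=\operatorname{tr}Q_AQ_{\tilde A}+2\sum_{k\ge3}(k-1)\rho^{k-2}\operatorname{tr}S^k+O_\prec(\zeta s).$$
Integrating $(1-\rho)(\varphi''(\rho)-\varphi''(0))$ and $\varphi''(\rho)$ over $[0,1]$ gives, up to $O_\prec(\zeta s)$,
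$$\sum_{k\ge3}\varphi_k=\sum_{k\ge3}\frac2k\operatorname{tr}S^k,\qquad \sum_{k\ge2}k\varphi_k=\operatorname{tr}Q_AQ_{\tilde A}+2\sum_{k\ge3}\operatorname{tr}S^k. \tag{A.12}$$

*Proof of the mean part.* By (A.9), (A.11) and the Poincaré inequality in (A.1), $E|DF_A|^2\le Cs^2$. Up to $O_\prec(\zeta s)$ we therefore have
$$E\operatorname{tr}YR=\sum_iED_iR_{ii}=-\sum_iE(D_iF_A)^2=-b_A'b_A-\operatorname{tr}Q_A^2-2\sum_{k\ge3}\operatorname{tr}S_A^k .$$
Applied to $tA$, the left side is $t\,\partial_tEF_{tA}$. Integrate against $dt/t$; the range $t\le N^{-2}$ contributes $O(1/N)$. Since $S_{tA}=t^2S_A$, the result is
$$EF_A=m_A-\tfrac12e'Q_Ae+O_\prec(\zeta s). \tag{A.13}$$

*Proof of the normal part.* Decompose by degree:
$$\Psi=E\Psi+\hat b'\eta-\tfrac12\eta'\hat Q\eta+G,$$
where $\hat Q$ has zero diagonal and $G$ contains the degrees $k\ge3$. We have shown that $|\hat b-b|+\|\hat Q-Q\|_F\prec\zeta$ and $\operatorname{Var}G=\nu^2+o(s^2)$. Since $D^2G=D^2\Psi-ED^2\Psi$, for every deterministic $M$ we have
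$$\|D^2G\|\prec\zeta,\qquad E\|D^2G\|_F^2\le Cs^2,\qquad \|\operatorname{tr}MD^2G\|_{L^2}\prec\zeta\|M\|_F. \tag{A.14}$$
The first two bounds follow from (A.7), (A.8) and (A.11). For the third, use (A.7) and apply the Poincaré inequality to $\operatorname{tr}M(R\circ R)$. Up to $O_\prec(\zeta\|M\|_F)$, its gradient is the diagonal of $-2R(M\circ R)R$, which has norm $O_\prec(\varepsilon\|M\|_F)$. The second bound also implies $E|DG|^2+E(\mathcal NG)^2\le Cs^2$.

Let $q=\beta'\eta+\frac12\eta'M\eta$ be any real multilinear polynomial with $|\beta|+\|M\|_F\le Cs_*$. We show that $G/s_*$ is asymptotically normal and independent of $q/s_*$. The argument follows the second-order Poincaré method of Chatterjee (2009). Divide both variables by $s_*$.

Put $G_1=\mathcal N^{-1}G$. Then $D^2G_1=\int_0^1\rho\,E[D^2G(\tilde\eta)\mid\eta]\,d\rho$, so $G_1$ also satisfies (A.14). As $EDG_1=0$, (A.2) gives $\max_i|D_iG_1|\prec\zeta$.

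The variable $DG_1\cdot DG$ has mean $\operatorname{Var}G$. Its gradient has norm at most $O_\prec(\zeta)(|DG|+|DG_1|+\|D^2G\|_F)$, so its variance tends to zero.

For $DG_1\cdot Dq$, let $f=MDG_1$ and $g_j=E_j[\eta_j^2f_j]$, where $E_j$ averages over $\eta_j$. Then
$$DG_1\cdot Dq=\beta'DG_1+\operatorname{tr}MD^2G_1+\sum_j\eta_jg_j .$$
The first two terms tend to zero in $L^2$, by (A.1) and (A.14). Since $g_j$ does not depend on $\eta_j$ and $Ef=0$,
$$E\Big(\sum_j\eta_jg_j\Big)^2=E|g|^2+\sum_{i\ne j}ED_ig_j\,D_jg_i\le CE\|MD^2G_1\|_F^2\to0 .$$

Let $\chi(u)=E\exp\{\mathrm i(uG+wq)\}$. By (A.1) and Taylor's formula,
$$\chi'(u)=-E\big[(u\,DG_1\cdot DG+w\,DG_1\cdot Dq)\,e^{\mathrm i(uG+wq)}\big]+O\big(E\max_i|D_iG_1|\,(|DG|^2+|Dq|^2)\big).$$
The right side is $-u\operatorname{Var}(G)\chi(u)+o(1)$, locally uniformly in $u$. Hence $\chi(u)=e^{-u^2\operatorname{Var}(G)/2}\chi(0)+o(1)$, as claimed.

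*Proof for fixed sample sizes.* We return to the original scale. Let $\check Q$ be the off-diagonal part of $\Pi\hat Q\Pi$, and let $\check d$ be its diagonal. Then $|\check d|\le CN^{-1/2}$ and $\sum\check d_i=-e'\hat Qe$. On the event $\sum\xi_i=N_1$ we have $\eta=\Pi\eta$, and therefore
$$\Psi=E\Psi+\tfrac12e'\hat Qe+W,\qquad W=q+G,\qquad q=(\hat b-\tfrac\kappa2\check d)'\Pi\eta-\tfrac12\eta'\check Q\eta .$$
By (A.13), the constant is $\mu+o(s)$.

The rows of $Q$ have norm $O(\varepsilon)$. Thus the influences $E(D_iq)^2/s_*^2$ tend to zero uniformly in $i$. For multilinear polynomials of bounded degree and variance with vanishing influences, independent standardized bounded inputs may be replaced by standard normal ones at a vanishing cost in Lévy distance (Mossel, O'Donnell and Oleszkiewicz, 2010). So $W/s_*\simeq\mathcal W(b,Q,\nu)/s_*$ for independent labels.

It remains to show that conditioning does not change this limit. Order the indices at random, and let $W_k$ be the value of $W$ when the first $k$ indices form sample 1. Independent labels correspond to an independent binomial value of $k$.

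Fix $t$ and consider $|k-N_1|\le t\sqrt N$. Given the first $k$ indices, $W_{k+1}-W_k$ is a constant multiple of $D_iW$, with $i$ uniform among the remaining indices. Its conditional mean is at most $C(|\sum_iD_iW|+|\mathcal NW|)/N$ in modulus, and its conditional second moment is at most $C|DW|^2/N$. Each such $k$ has binomial probability at least $c_t/\sqrt N$. Summing over $k$ and applying Doob's inequality, we get
$$E\max_{|k-N_1|\le t\sqrt N}|W_k-W_{N_1}|\le C_t\Big[N^{-1/2}E\Big(\Big|\sum_iD_iW\Big|+|\mathcal NW|\Big)+N^{-1/4}(E|DW|^2)^{1/2}\Big],$$
with independent labels on the right. Here $\sum_iD_iq=\check d'\eta$, and $\|\sum_iD_iG\|_{L^2}\prec\zeta\sqrt N$ by (A.1) and (A.14). The bound is therefore $o(s_*)$. Letting $t\to\infty$ completes the proof. ∎

The conditioning event has probability at least $c/\sqrt N$. Events that hold w.o.p. thus continue to do so for fixed sample sizes.

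### A.4 Proofs of Theorem 2.1 and Corollary 2.2

*The weights.* The right side of (2.2) is $g(\omega_i)$, where $g(x)=(\gamma-x)/(x(1-x))$ decreases from $\infty$ to $0$ on $(0,\gamma]$. Write $q_i(\omega)$ for the left side, and put $\Phi_i(\omega)=g^{-1}(q_i(\omega))$. The map $\Phi$ is increasing.

By the Leverage Assumption, one of the vectors $\omega^0=\delta a$ and $\omega^0=\delta^2/a$ satisfies
$$\omega_i^0q_i(\omega^0)\le\gamma-\delta\le\omega_i^0g(\omega_i^0)\quad\text{for all }i.$$
Hence $\Phi(\omega^0)\ge\omega^0$, and the iterates increase to a solution with $\omega_i\ge\delta^2$.

Each $q_i$ is decreasing and homogeneous of degree $-1$, and $-xg'(x)/g(x)\ge1+\delta x$. So for any $t\in(0,\gamma)$, the map $\max(t,\Phi)$ contracts the metric $\max_i|\log(\omega_i/\tilde\omega_i)|$ by the factor $(1+\delta t)^{-1}$. This proves uniqueness.

*Admissibility.* Write $H^{(l)}=VV'$ with $V=\Omega^{1/2}U(U'\Omega U)^{-1/2}$, and let $v_i'$ be the rows of $V$. Let $H^\circ$ be the off-diagonal part of $H^{(l)}$. By (2.2), its diagonal entries are $h_i=(\gamma-\omega_i)/(1-\omega_i)$. Take $w_i=1/(1-\omega_i)$. Since $\sum_j(H^\circ_{ij})^2=h_i(1-h_i)$,
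$$\sum_j(A_l)_{ij}^2w_j=(1-\omega_i/\gamma)\,w_i .$$
Thus (A.3) holds with $\theta^2=1-\delta^2$.

Let $\tau_i=\epsilon_l(1-\omega_i)\eta_i/\sqrt{c_1c_2}$. This equals $(1-\omega_i)/\gamma$ on $J$ and $-1/(1-h_i)$ off $J$. The matrix $\operatorname{diag}(\tau)H^\circ$ is similar to $YA_l$ through a diagonal matrix with bounded condition number. Put $r_i(t)=1+t\tau_i/(1-th_i\tau_i)$ and $M_t=\sum_ir_i(t)v_iv_i'$. Then
$$\det(I+tYA_l)=\prod_i(1-th_i\tau_i)\,\det M_t. \tag{A.15}$$

Fix $t_0\in(1,1/\theta)$. Since $h_i\tau_i\le\theta^2$, the factors $1-th_i\tau_i$ are bounded below on $[0,t_0]$. By Lemma A.2, w.o.p. $M_t$ is nonsingular on this interval. As $M_0=I$, the matrix $M_{t_0}$ is positive definite.

Now $r_i(t_0)\le C$ on $J$ and $r_i(t_0)\le-c<0$ off $J$. Together with $\sum_iv_iv_i'=I$, this gives $\sum_{i\in J}v_iv_i'\succeq c'I$. For $t\le1$ we have $r_i(t)\ge1$ on $J$ and $r_i(t)\ge0$ off $J$, so $M_t\succeq c'I$. Condition (A.6) follows from
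$$(I+t\operatorname{diag}(\tau)H^\circ)^{-1}=\big[I-\operatorname{diag}(r_i(t)-1)VM_t^{-1}V'\big]\operatorname{diag}(1-th_i\tau_i)^{-1}.$$

*The statistic.* On this event, $L_l=\log\det\sum_{i\in J}u_iu_i'$. For $p<N_l$ this is the definition. For $p>N_l$ it follows from
$$\det P_{J_lJ_l}=\det\Big(I-\sum_{i\in J_l}u_iu_i'\Big).$$
At $t=1$ we have $r_i=1/\omega_i$ and $1-h_i\tau_i=\omega_i/\gamma$ on $J$, while $r_i=0$ and $1-h_i\tau_i=(1-\omega_i)/(1-\gamma)$ off $J$. When $\sum\eta_i=0$, (A.15) therefore becomes
$$L_l=\mu_l-m_{A_l}+b_l'\eta+F_{A_l}.$$
Here $m_{A_l}$ equals the last term of $\mu_l$, because $A_l$ has zero diagonal. Proposition A.3 now applies to $T$.

*The scale.* We check that $\sigma\asymp s_*$. The upper bound is immediate. Each term of $\nu^2$ with fixed $k$ is a sum of squares over $k$-tuples of indices. The term $k=4$ is at least
$$\tfrac12\alpha_l^2\operatorname{tr}S_l^4\ge\tfrac12\alpha_l^2(e'S_le)^4\ge c,$$
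because $\sum_ih_i(1-h_i)\ge\delta^2N$. Also $Q\ge\alpha_lS_l\ge0$ entrywise and $\|Q\|\le C$, so $\|\Pi Q\Pi\|_F\ge\alpha_l\|S_l\|_F-C$. This proves the lower bound and the approximation in the theorem.

*Normality.* Diagonalizing $\Pi Q\Pi$ writes $\mathcal W/\sigma$ as a normal variable plus independent terms $\beta_jg_j+t_j(g_j^2-1)$. If $\max|t_j|\to0$, all cumulants of order at least three tend to zero. Otherwise some subsequential limit has a non-normal independent summand, and it is not normal by Cramér's theorem. The last assertion of the theorem holds because $\|Q\|$ and the entries of $b$ are bounded.

For Corollary 2.2, uniqueness in (2.2) shows that $\mu$ and $\sigma$ are symmetric functions of the observations. By exchangeability we may take $J_1$ to be random. We then condition on the data and apply the theorem along almost surely convergent subsequences. ∎

### A.5 Proofs of Theorem 2.4 and Corollary 2.5

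Put $k_1=\sqrt{c_2y/(c_1(1-y))}$, $k_2=\sqrt{c_1y/(c_2(1-y))}$ and $x_j=(\lambda_j-m)/v$. Write $P=UU'$, and let $\tau_i=-w\eta_i/\sqrt{y(1-y)}$ for small complex $w$. As in (A.15),
$$\det(I-wYA_0)=\prod_i(1-y\tau_i)\,\det\sum_i\Big(1+\frac{\tau_i}{1-y\tau_i}\Big)u_iu_i' .$$
The factor $1-y\tau_i$ equals $1+k_1w$ on $J_1$ and $1-k_2w$ on $J_2$. The last matrix has eigenvalues
$$\frac{1-x_jw+w^2}{(1+k_1w)(1-k_2w)}.$$
The numerator is $(1+k_1w)(1+w/k_1)$ for $\lambda_j=0$, and $(1-k_2w)(1-w/k_2)$ for $\lambda_j=1$. With $\rho_l=\min(k_l,1/k_l)$, we obtain an identity of Ihara–Bass type:
$$\det(I-wYA_0)=(1+\rho_1w)^{|N_1-p|}(1-\rho_2w)^{|N_2-p|}\prod_{\lambda_j\text{ nontrivial}}(1-x_jw+w^2). \tag{A.16}$$

Since $P^2=P$, the row sums of $S$ are $1+O(\max_i|d_i|)$. By Lemma A.2, for every $\theta<1$, w.o.p. (A.16) has no zero in $|w|\le\theta$. This proves (a).

For (b), take logarithms in (A.16) and write $x_j=2\cos\phi_j$. Comparing coefficients gives
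$$\operatorname{tr}(YA_0)^k=\sum_{\lambda_j\text{ nontrivial}}2\cos k\phi_j+|N_1-p|(-\rho_1)^k+|N_2-p|\rho_2^k .$$
Under $x=m+2v\cos\phi$, partial fractions turn the centering measure in $G_N(f)$ into
$$\frac1{2\pi}\big[N-|N_1-p|\,\mathcal P_{-\rho_1}(\phi)-|N_2-p|\,\mathcal P_{\rho_2}(\phi)\big]\,d\phi,\qquad0<\phi<\pi,$$
where $\mathcal P_\rho=1+2\sum_{k\ge1}\rho^k\cos k\phi$ is the Poisson kernel. Its total mass is the number of nontrivial eigenvalues.

Analyticity gives $|f_k|\le C\theta_0^k$ for some $\theta_0<1$. Fix $\theta_1\in(\theta_0,1)$. Then w.o.p.
$$G_N(f)=\sum_{k\ge1}f_k\operatorname{tr}(YA_0)^k=\int_{|w|=\theta_1}F_{-wA_0}\,d\pi(w),$$
where $\pi$ has density $-\sum_kkf_kw^{-k}$ with respect to the uniform probability measure on the circle.

The matrices $-wA_0$ satisfy (A.3) with some $\theta<1$. To check (A.6), note that $Y$ and $A_0$ are affine functions of two orthogonal projections. They therefore split orthogonally into common blocks of size at most two. Each block of $I-twYA_0$ has bounded norm, and by Lemma A.2 its determinant is bounded away from zero w.o.p. Its inverse is thus bounded.

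The entries of $b_f$ are $O(\varepsilon)$, so Proposition A.3 applies. The stated formulas follow from $\int w^k\,d\pi=-kf_k$ and $e'S^je=(1+O(\varepsilon))^j$.

In Corollary 2.5 we have $\|S-ee'\|\to0$, $e'd=0$ and $\|S\|_F=O(1)$. Hence $\operatorname{tr}S^k\to1$ for $k\ge3$, $|S^jd|\to0$ for $j\ge1$, and $\|\Pi Q_f\Pi\|\to0$. Moreover, $\|\Pi Q_f\Pi\|_F^2=4a_2f_2^2+o(1)$. Substitution proves the corollary. ∎

### A.6 Proof of Theorem 2.7

Hat matrices do not depend on $\Sigma$, so take $z_i=x_i$.

(a) Delete $x_i$. Let $\omega^{(i)}$ be the fixed point of the contraction $\max(\delta^2,\Phi)$, formed from the remaining observations with the same $\gamma$ and the same choice between the hat matrix and its complement. Put $a=\omega^{(i)}$ if $p<N_l$, and $a=1/\omega^{(i)}$ otherwise. Define
$$M_i=\sum_{k\ne i}a_kx_kx_k',\qquad t_{ik}=x_i'M_i^{-1}x_k .$$
The event $\sum_{k\ne i}x_kx_k'\succeq\delta NI$ and the vectors $M_i^{-1}x_k$ are independent of $x_i$. On that event, $|M_i^{-1}x_k|^2\le C\|M_i^{-1}\|\le C/N$. Markov's inequality and a union bound over $i\ne k$ give $\max|t_{ik}|\le\varepsilon/\log N$ with probability tending to one.

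Now restore $x_i$, and hold its weight at the value $\omega_i$ given by (2.2). On the other coordinates, $\max(\delta^2,\Phi)$ is still a contraction, with fixed point $(\omega_k)_{k\ne i}$. At the weights $\omega^{(i)}$, restoring $x_i$ changes the $k$th leverage by $O(t_{ik}^2)$ and creates an $(i,k)$ entry that is $O(|t_{ik}|)$. Since $|g'|\ge1$, the contraction property gives
$$\max_{k\ne i}|\omega_k-\omega_k^{(i)}|\le C\varepsilon^2 .$$
For weights bounded above and below, $a\mapsto H(a)$ is Lipschitz from the maximum norm to the operator norm. Hence $|H^{(l)}_{ik}|\le C|t_{ik}|+C\varepsilon^2\le\varepsilon$.

(b) With unit weights, the same estimate bounds the off-diagonal entries of $P$. For the diagonal, let $M=\sum_kx_kx_k'$ and $M_i=M-x_ix_i'$. The moment condition and a union bound give, uniformly in $i$,
$$\frac{P_{ii}}{1-P_{ii}}=x_i'M_i^{-1}x_i=\operatorname{tr}M_i^{-1}+o_P(\varepsilon)=\operatorname{tr}M^{-1}+o_P(\varepsilon).$$
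Thus the leverages differ from one another by $o_P(\varepsilon)$, and their average is $y$. ∎
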